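# The Recurrent Neural Tangent Kernel at Finite Width: A Sharp Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Recurrent Neural Tangent Kernel* (RNTK) is the limit of the tangent kernel of a recurrent neural network (RNN) as the width $n$ grows with the sequence length $T$ held fixed. We determine how far this limit extends to long sequences. For ReLU RNNs with any fixed number of layers, any inputs and any initialization variances, the relative error of the RNTK at initialization is $O(T^2/\sqrt n)$. An explicit pair of scalar sequences attains this rate. The RNTK is therefore valid for every pair of inputs exactly when $T=o(n^{1/4})$. For single-layer networks without weight sharing, which have the same limiting kernel, the sharp threshold is $n^{1/3}$.

## 1 Introduction

The neural tangent kernel (NTK) replaces a wide network by a deterministic kernel [1]. Alemohammad, Wang, Balestriero and Baraniuk [2] computed this kernel for RNNs. Their main theorem says that, for two fixed sequences of possibly different lengths, the empirical kernel at initialization converges to the RNTK as $n\to\infty$. It gives no rate, so it does not say whether a given network is wide enough for the sequences it reads.

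***In this paper, we find the optimal dependence of that approximation on width and sequence length for ReLU networks.*** We answer three questions.

***Q: How wide must an RNN be to follow its RNTK?*** Width of order $T^4/\varepsilon^2$ gives relative error $\varepsilon$. No stability, boundedness or non-degeneracy assumption is needed.

***Q: Is the fourth power necessary?*** Signal energies in linear recurrences follow infinite-width theory until $T\approx\sqrt n$ [9], so one might expect width $T^2$ to suffice. It does not. An input can turn a small error in the norms of two hidden states into an error in their angle, which the gradients then accumulate at every later step.

***Q: Does weight sharing matter?*** Tied and untied RNNs have the same limit [2, Theorem 3], but they leave it at different sequence lengths.

Our contributions are the following.

**[C1]** We prove a non-asymptotic version of [2, Theorem 1] for multi-layer ReLU RNNs, with absolute constants (Section 3.1).

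**[C2]** We prove a lower bound that matches it in width, length and confidence level, with no logarithmic gap (Section 3.2).

**[C3]** We obtain the sharp rate $T^{3/2}/\sqrt n$ for single-layer untied RNNs (Section 3.3).

## 2 Background and Related Work

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. We take $\phi(z)=\max(z,0)$ and $\phi'(z)=1_{z>0}$. We write $\bar a=a/\|a\|$, with $\bar 0=0$, and $\odot$ for the entrywise product. The *angle* of a positive semidefinite $2\times2$ matrix is $\theta(K)=\arccos(K_{12}/\sqrt{K_{11}K_{22}})$, taken to be $0$ if the denominator vanishes.

**Recurrent Neural Networks.** We use the model and initialization of [2]:
$$
h^{(\ell,t)}=\phi\Big(\tfrac{\sigma_w^\ell}{\sqrt n}W^{(\ell)}h^{(\ell,t-1)}+\tfrac{\sigma_u^\ell}{\sqrt{n_{\ell-1}}}U^{(\ell)}h^{(\ell-1,t)}+\sigma_b^\ell\,\mathbf b^{(\ell)}\Big),\qquad f(x)=\tfrac{\sigma_v}{\sqrt n}Vh^{(L,T)}\in\mathbb R^d .
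$$
Here $h^{(0,t)}=x_t\in\mathbb R^m$, $n_0=m$, and $n_\ell=n$ for $\ell\ge1$. The parameters $W^{(\ell)},U^{(\ell)},\mathbf b^{(\ell)},V$ have independent $\mathcal N(0,1)$ entries. Initial hidden states have independent $\mathcal N(0,\sigma_h^2)$ entries, drawn separately for distinct sequences. The empirical kernel is $[\widehat\Theta_0(x,x')]_{ij}=\langle\nabla f_i(x),\nabla f_j(x')\rangle$, with gradients in all parameters.

**The RNTK.** Align two distinct sequences so that both end at time $T$. The *cells* are the pairs $(\ell,t)\in[L]\times[T]$ and an output cell $o$. The *parents* of $(\ell,t)$ are $(\ell,t-1)$ and $(\ell-1,t)$, when these are cells, and the parent of $o$ is $(L,T)$. These three kinds of edge $p\to v$ have weights $\kappa_{pv}=\sigma_w^\ell/\sqrt2$, $\sigma_u^\ell/\sqrt2$ and $\sigma_v/\sqrt2$.

Let $N_v$ be the $2\times2$ Gram matrix of the *sources* at $v$: the bias $\sigma_b^\ell$ and, in layer one, $\sigma_u^1x_t/\sqrt m$. A sequence that has not started has zero source, and $N_o=0$. At the first step of a sequence, add $(\sigma_w^\ell\sigma_h)^2$ to its diagonal entry. Put
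$$F(\theta)=\arccos\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi}.$$
Let $\Phi(K)$ have the diagonal of $K$ and angle $F(\theta(K))$. Let $\dot\Phi(K)$ have diagonal entries $1$ and off-diagonal entries $1-\theta(K)/\pi$. Define
$$
K_v=N_v+\sum_p\kappa_{pv}^2\Phi(K_p),\qquad B_v=K_v+\sum_p\kappa_{pv}^2\,\dot\Phi(K_p)\odot B_p,\tag{1}
$$
with sums over parents. The entries of $B_o$ are the RNTK values $\Theta(x,x)$, $\Theta(x,x')$ and $\Theta(x',x')$. Unrolling the second recursion gives the formula in [2, Theorem 1].

For any fixed output coordinates $i,j$, we study
$$
\mathrm{Err}(x,x')=\frac{\big|[\widehat\Theta_0(x,x')]_{ij}-1_{i=j}\,\Theta(x,x')\big|}{\sqrt{\Theta(x,x)\Theta(x',x')}},\qquad 0/0:=0 .
$$

**Convergence results.** Yang [3] proved convergence of the NTK for general fixed architectures. The rate $n^{-1/2}$ was obtained for forward passes in [4] and for tangent kernels by Mosig García [5]. The constant in [5] depends on the unrolled network. That result also requires non-degenerate Gram matrices and a Lipschitz $\phi'$, which excludes ReLU.

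For ReLU RNNs, polynomial dependence on $T$ goes back to Allen-Zhu, Li and Song [6]. The closest kernel estimates that we know are those of Wang, Shen, Hu and Cao [7]. For one layer with $\sigma_w=\sqrt2$ and small input weights, they bound the errors of forward and backward correlations by $O(T^{16}n^{-1/2}\log^2n)$ and $O(T^4n^{-1/4}\log^4n)$.

Sharp joint scalings are known for the diagonal of the feedforward NTK [8] and for signal energies of linear recurrences [9].

**Tools.** We use Gaussian conditioning [10], which was combined with uniform bounds to analyze RNNs in [6]. We also use the arc-cosine formulas [11], the weight distribution condition and angle contraction of Hand and Voroninski [12] (see also [13]), and random probing as in trace estimation [14].

## 3 The RNTK at Finite Width

We state the upper bound, then show that it is optimal, and finally remove weight sharing. The proofs are in the Appendices.

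### 3.1 Convergence at Initialization

**Theorem 1.** *There is an absolute constant $C$ with the following property. Consider an $L$-layer ReLU RNN with arbitrary initialization variances and input dimension. Let $x,x'$ be any sequences of lengths at most $T$, and let $1\le\lambda\le\sqrt n$. If*
$$\varepsilon:=C\,LT(L+T)\sqrt{\lambda/n}\le1,$$
*then $\mathbb P\big(\mathrm{Err}(x,x')>\varepsilon\big)\le Ce^{-\lambda}$.*

**Remarks.** The error is relative, so the theorem is informative when signals vanish or explode exponentially in $T$. Repeated and nearly parallel inputs are allowed. A union bound controls the entire kernel matrix of $N$ sequences with probability $1-\delta$ on taking $\lambda=\log(CN^2d^2/\delta)$.

Two steps drive the proof. A bound that is uniform over the span of all hidden states costs $\sqrt{T/n}$ per time step. We reduce this to $1/\sqrt n$ in the forward pass by comparing copies of the network restarted $1,2,4,\dots$ steps earlier. We then replace backpropagation by a forward computation with the same law, so that transposed weights never appear.

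### 3.2 A Matching Lower Bound

Take $L=m=d=1$, $\sigma_w=\sigma_v=\sqrt2$, $\sigma_u=1$ and $\sigma_b=\sigma_h=0$. This is the reference ReLU setting of [2, Section 3.4]. With $k=\lfloor T/3\rfloor$, define two sequences of length $3k$ whose only nonzero entries are
$$
x_1=1+\tfrac1k,\quad x_{2k+1}=1,\qquad\qquad x'_{k+1}=1,\quad x'_{2k+1}=1.\tag{2}
$$

**Theorem 2.** *There are absolute constants $c,C$ such that, if $T\ge C$, $C\le\lambda\le\sqrt n$ and $T^2\sqrt{\lambda/n}\le c$, then the sequences (2) satisfy*
$$\mathbb P\Big(\mathrm{Err}(x,x')\ge c\,T^2\sqrt{\lambda/n}\Big)\ge e^{-\lambda}.$$

**Corollary 1.** *For this network, $\mathrm{Err}(x^{(n)},x'^{(n)})\to0$ in probability for every choice of inputs of lengths at most $T_n$ if and only if $T_n=o(n^{1/4})$.*

Sufficiency follows from Theorem 1. If $T_n\ge\alpha n^{1/4}$ along a subsequence, apply Theorem 2 with $\lambda=C$ and $T=\lfloor\alpha'n^{1/4}\rfloor$ for a small $\alpha'\le\alpha$. This proves necessity.

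**Remarks.** By time $2k$ the two hidden states have aligned to within an angle $O(1/k)$, while the ratio of their norms has an error of order $k/\sqrt n$. The common input at time $2k+1$ converts this into an angular error of the same order. The remaining $k$ steps multiply its effect by $k$.

Theorem 2 holds for all $\sigma_w,\sigma_u,\sigma_v>0$ after multiplying the inputs at time $t$ by $(\sigma_w/\sqrt2)^t/\sigma_u$. By homogeneity, this only rescales $f$.

### 3.3 RNNs Without Weight Sharing

An untied RNN uses independent parameters at every time step.

**Theorem 3.** *Consider a single-layer untied ReLU RNN with $\sigma_h=0$.*

*(a) For each $\delta\in(0,1)$ there is $C_\delta$, depending only on $\delta$, such that any two sequences of length $T$ satisfy $\mathrm{Err}(x,x')\le C_\delta T^{3/2}/\sqrt n$ with probability at least $1-\delta$, provided this bound is at most $1$.*

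*(b) In the setting of Section 3.2, if $C\le T\le cn^{1/3}$, then the sequences (2) satisfy $\mathrm{Err}(x,x')\ge cT^{3/2}/\sqrt n$ with probability at least $c$.*

**Remarks.** With untied weights, the norm errors of successive steps are independent and sum to $\sqrt{T/n}$. With tied weights, nearly the same error can recur at every step, giving $T/\sqrt n$.

## 4 Conclusions

The RNTK describes a ReLU RNN at initialization on every pair of sequences of length $o(n^{1/4})$, and this range cannot be enlarged. Our lower bounds concern worst-case inputs, and particular data may allow longer sequences. We do not claim that the dependence on $L$ is optimal. Other activations and the evolution of the kernel during training are not treated here.

## Appendix A Preliminaries

### A.1 One Layer at Infinite Width

For a standard Gaussian vector $z$, define the following elements of $L^2$:
$$\dot\Psi(a;b)=\sqrt2\,\phi'(z\cdot a)\,(z\cdot b),\qquad \Psi(a)=\dot\Psi(a;a)=\sqrt2\,\phi(z\cdot a).$$
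By [11], $\mathrm{Gram}(\Psi(a),\Psi(a'))=\Phi(\mathrm{Gram}(a,a'))$. Moreover,
$$\|a-a'\|/\sqrt2\le\|\Psi(a)-\Psi(a')\|\le\|a-a'\|.\tag{3}$$
The lower bound holds because the odd part of $\Psi(a)$ is $z\cdot a/\sqrt2$. The upper bound follows from the symmetry of $z$ and $(\phi(s)-\phi(t))^2+(\phi(-s)-\phi(-t))^2\le(s-t)^2$.

Let $a,a'\ne0$ have angle $\theta$, and let $P$ project onto their span. Integrating over a planar wedge, as in [12], gives
$$2\,\mathbb E[\phi'(z\cdot a)\phi'(z\cdot a')zz^\top]=(1-\theta/\pi)I+(\sin\theta/\pi)R,$$
where $R=PRP$ and $\|R\|\le1$. Hence $\|\dot\Psi(a;b)\|=\|b\|$ and
$$
\big|\langle\dot\Psi(a;b),\dot\Psi(a';b')\rangle-(1-\theta/\pi)\langle b,b'\rangle\big|\le(\theta/\pi)\|Pb\|\|Pb'\|.\tag{4}
$$

We also need
$$
0\le F'(\theta)\le1-c\theta\ \text{ on }[0,\pi],\qquad F'(\theta)\ge1-\theta/\pi\ \text{ on }[0,\pi/2],\qquad F^{\circ i}(\pi)\le \frac C{i+1}.\tag{5}
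$$
Differentiation gives $F'=(1-\theta/\pi)\sin\theta/\sin F$. For $\theta>0$,
$$\cos^2F+(1-\theta/\pi)^2\sin^2\theta\le\big(1-\theta/\pi+(\sin\theta)/\pi\big)^2<1,$$
so $F'<1$. Near zero, $F'=1-2\theta/(3\pi)+O(\theta^2)$. Compactness gives the first claim in (5). That claim implies $F(\theta)\le\theta-c\theta^2/2$, from which the other two follow.

### A.2 One Layer at Finite Width

Let $G$ be a standard Gaussian matrix with $n$ rows, and put
$$\dot\psi(a;b)=\sqrt{2/n}\;\phi'(Ga)\odot Gb,\qquad\psi(a)=\dot\psi(a;a).$$
For a subspace $E$, let
$$
\zeta(E)=\sup\big|\langle\dot\psi(a;b),\dot\psi(a';b')\rangle-\langle\dot\Psi(a;b),\dot\Psi(a';b')\rangle\big|,
$$
where the supremum is over $a,a',b,b'\in E$ with $\|b\|,\|b'\|\le1$. Up to normalization, this is the constant in the weight distribution condition of [12].

Call $a_1,\dots,a_r$ *adaptive queries* if each $a_i$ is a function of $Ga_1,\dots,Ga_{i-1}$ and of randomness independent of $G$.

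**Lemma 1.** *The span $E$ of $r$ adaptive queries lies in the range of a random matrix $Q$, with at most $r$ orthonormal columns, such that $Z=GQ$ is standard Gaussian. For $\mu\ge1$,*
$$\|\zeta(E)\|_{L^\mu}\le C\sqrt{\frac{r+\mu}n}\Big(1+\frac{r+\mu}{\sqrt n}\Big).$$

In all our applications $r+\mu\le C\sqrt n$, so the last factor is bounded.

*Proof.* Apply Gram–Schmidt to the queries. When a query yields no new direction, add an arbitrary one, unless the space is exhausted. Given the previous columns of $Z$, the restriction of $G$ to the complement of the previous directions is standard Gaussian. This proves the first claim.

It remains to bound $\zeta(\mathbb R^r)$ for $Z$, whose rows we call $z_i$. Replacing $\mu$ by $r+\mu$, assume $\mu\ge r$. Fix unit vectors $b,b'$, let $\zeta_{b,b'}$ be the supremum over $a,a'$ only, and set $w_i=2(z_i\cdot b)(z_i\cdot b')$. Symmetrization with random signs $\epsilon_i$ gives
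$$\|\zeta_{b,b'}\|_{L^\mu}\le\frac2n\Big\|\sup_H\Big|\sum_i\epsilon_iw_i1_H(z_i)\Big|\Big\|_{L^\mu},$$
where $H$ ranges over intersections of two half-spaces.

This class has VC dimension at most $Cr$. Its $\tau$-covering number in $L^2$ of any probability measure is therefore at most $(2/\tau)^{Cr}$ [15, Theorem 8.3.18]. Use the measure proportional to $\sum_iw_i^2\delta_{z_i}$. Conditionally on $Z$, Dudley's tail bound [15, Theorem 8.1.6] shows that the supremum is at most $C\|w\|_2(\sqrt r+t)$ with probability at least $1-2e^{-t^2}$. Its conditional $L^\mu$ norm is thus at most $C\sqrt\mu\|w\|_2$.

Next, $\|w\|_2\le\|Zb\|_4^2+\|Zb'\|_4^2$, which has $L^\mu$ norm at most $C(\sqrt n+\mu)$ by Gaussian concentration. Finally, $\zeta\le2\max\zeta_{b,b'}$, with $b,b'$ in a $1/4$-net of at most $9^r$ points. Taking this maximum costs a factor of at most $81^{r/\mu}\le81$. ∎

For $a,b\in E$, assign *size* $\|b\|$ to $\dot\psi(a;b)$ and size $\|a-b\|$ to $\psi(a)-\psi(b)$. The size of a linear combination is the sum of the sizes, weighted by the absolute coefficients. Its *counterpart* is obtained by replacing $\psi,\dot\psi$ with $\Psi,\dot\Psi$. We have
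$$\psi(a)-\psi(b)=\int_0^1\dot\psi(b+s(a-b);a-b)\,ds,$$
and likewise for $\Psi$. This gives the following principle.

> **(★)** The inner product of two such combinations differs from that of their counterparts by at most $\zeta(E)$ times the product of their sizes.

Define
$$X(a,b)=\|\psi(a)-\psi(b)\|-\|\Psi(a)-\Psi(b)\|,$$
$$e(a,a')=|X(\bar a,0)|+|X(\bar a',0)|+|X(\bar a,\bar a')|.$$

**Lemma 2.** *Suppose $\zeta=\zeta(E)\le c$. For vectors in $E$:*

*(a) $|X(a,b)-X(\tilde a,\tilde b)|\le C\zeta(\|a-\tilde a\|+\|b-\tilde b\|)$. In particular, $e(a,a')\le C\zeta$.*

*(b) If $a,a'\ne0$ have angle $\theta$, then $\psi(a),\psi(a')$ have angle $F(\theta)+O(\zeta\theta)$.*

*Proof.* (a) Write $X=Y/D$, where $Y$ is the difference of the two squared norms defining $X$, and $D$ is the sum of those norms. Use tildes for the second pair. Put $\Delta=\|a-\tilde a\|+\|b-\tilde b\|$. By symmetry, assume $\varrho:=\|a-b\|\ge\|\tilde a-\tilde b\|$. The case $\varrho=0$ is trivial.

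Apply (★) to the difference and the sum of $\psi(a)-\psi(b)$ and $\psi(\tilde a)-\psi(\tilde b)$. This gives $|Y-\tilde Y|\le2\zeta\Delta\varrho$. By (3) and (★), we also have $D\ge\varrho/\sqrt2$, $|\tilde X|\le\sqrt2\zeta\varrho$ and $|D-\tilde D|\le3\Delta$. The claim follows from
$$X-\tilde X=\big(Y-\tilde Y+\tilde X(\tilde D-D)\big)/D.$$

(b) Put $y=\psi(\bar a)$ and $y'=\psi(\bar a')$. By (a), their norms are $1+O(\zeta)$ and differ by $O(\zeta\theta)$. Also $X(\bar a,\bar a')=O(\zeta\theta)$, since $X(\bar a,\bar a)=0$. The identity
$$\|y\|\|y'\|\|\bar y-\bar y'\|^2=\|y-y'\|^2-(\|y\|-\|y'\|)^2$$
then gives $\|\bar y-\bar y'\|=\|\Psi(\bar a)-\Psi(\bar a')\|+O(\zeta\theta)$. Both angles lie in $[0,\pi/2]$, where the angle is a Lipschitz function of the chord. ∎

### A.3 Propagation Through the Network

Write $\widehat K\approx_\varepsilon K$ if there are vectors in a Hilbert space such that
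$$\widehat K=\mathrm{Gram}(\hat a,\hat a'),\quad K=\mathrm{Gram}(a,a'),\quad\|\hat a-a\|\le\varepsilon\|a\|,\quad\|\hat a'-a'\|\le\varepsilon\|a'\|.$$
This is a coordinatewise relative version of the Bures–Wasserstein distance. It has five properties.

1. It is preserved by nonnegative linear combinations. To see this, take direct sums.
2. It is preserved by $\Phi$. To see this, apply $\Psi$ and use (3).
3. Errors $\varepsilon,\varepsilon'$ compose to $(1+\varepsilon)(1+\varepsilon')-1$, because two realizations of a Gram matrix are isometric.
4. For $\varepsilon\le1/2$, it implies $|\widehat K_{ij}-K_{ij}|\le3\varepsilon\sqrt{K_{ii}K_{jj}}$ and $|\theta(\widehat K)-\theta(K)|\le\pi\varepsilon$.
5. If $e=e(a,a')\le c$, then $\mathrm{Gram}(\psi(a),\psi(a'))\approx_{Ce}\Phi(\mathrm{Gram}(a,a'))$. Indeed, the relative norm errors and the error in the normalized chord are at most $e$, and both angles lie in $[0,\pi/2]$.

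In layer $\ell$, define $\psi$ using $G_\ell=[W^{(\ell)}\ U^{(\ell)}\ \mathbf b^{(\ell)}]$. At a hidden cell $v$ put $y_v=\sqrt{2/n}\,h^{(v)}$. Then $y_v=\psi(a_v)$ and $f=Va_o$, where $a_v$ concatenates the blocks $\kappa_{pv}y_p$ and the sources. Before a sequence starts, $a_v=0$. At its first step, the recurrent block is $\sigma_w^\ell h/\sqrt n$, where $h$ is its initial state. Primes refer to $x'$. Set
$$\widehat K_v=\mathrm{Gram}(a_v,a_v'),\quad\hat\theta_v=\theta(\widehat K_v),\quad\theta_v=\theta(K_v),\quad e_v=e(a_v,a_v').$$

To account for initial states, let $\nu$ be the maximum over them of
$$\big|\|h\|/(\sigma_h\sqrt n)-1\big|+\|P\bar h\|,$$
where $P$ projects onto the other sequence's recurrent block at the cell where $h$ enters. Set $\nu=0$ if $\sigma_h=0$. That block is independent of $h$, so Gaussian concentration gives
$$\mathbb P\big(\nu>C\sqrt{(\lambda+\log L)/n}\big)\le e^{-\lambda}.\tag{6}$$

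**Lemma 3.** *Suppose that $\nu$ and the sum of $e_p$ along every directed path are at most $\varepsilon\le c$. Then $\widehat K_v\approx_{C\varepsilon}K_v$ at all cells, and $\mathrm{Gram}(y_v,y_v')\approx_{C\varepsilon}\Phi(K_v)$ at all hidden cells.*

*The same holds for two runs begun at an intermediate time, if the Gram matrices of their starting states are $\approx_\varepsilon$ the matrices used in place of $\Phi(K_p)$ to start (1).*

*Proof.* Induct over cells. By properties 2, 3 and 5, applying $\psi$ at $p$ multiplies one plus the error by at most $1+Ce_p$. By property 1, concatenating blocks takes the maximum of their errors. Where an initial state enters, the limiting Gram matrix of the recurrent blocks is diagonal. Their error is then at most the larger of $C\nu$ and the inherited error. ∎

Let $\widetilde B_v$ solve the second recursion in (1) with every $K$ replaced by $\widehat K$. Both $B_v$ and $\widetilde B_v$ are positive semidefinite, by the Schur product theorem.

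**Lemma 4.** *If $\widehat K_v\approx_\varepsilon K_v$ for all $v$, with $\varepsilon\le1/2$, then*
$$|\widetilde B_{o,ij}-B_{o,ij}|\le C(L+T)\,\varepsilon\sqrt{B_{o,ii}B_{o,jj}}.$$

*Proof.* The diagonal recursions are linear with the same nonnegative coefficients, so their relative error is at most $3\varepsilon$. Off the diagonal,
$$
(\widetilde B_v-B_v)_{12}=(\widehat K_v-K_v)_{12}+\sum_p\kappa_{pv}^2\Big[\Big(1-\frac{\hat\theta_p}\pi\Big)(\widetilde B_p-B_p)_{12}-\frac{\hat\theta_p-\theta_p}\pi B_{p,12}\Big].\tag{7}
$$
By Cauchy–Schwarz,
$$\sqrt{K_{v,11}K_{v,22}}+\sum_p\kappa_{pv}^2\sqrt{B_{p,11}B_{p,22}}\le\sqrt{B_{v,11}B_{v,22}}.$$
The normalized errors therefore satisfy $d_v\le\max(3\varepsilon,\max_pd_p+\varepsilon)$. Every path has at most $L+T$ cells. ∎

## Appendix B Proof for Theorem 1

Put $S=L+T$ and $\eta=C_1\sqrt{S\lambda/n}$, where $C_1$ is a large absolute constant. Since $S\le2LT$, the hypothesis of Theorem 1 lets us assume
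$$S^2\sqrt{\lambda/n}\le c.\tag{8}$$
In particular, $S\eta$ is small.

### B.1 The Forward Pass

**Proposition 1.** *With probability at least $1-Ce^{-\lambda}$, we have $\sum_ve_v\le\varepsilon$ and $\widehat K_v\approx_{\varepsilon}K_v$ for all $v$, where $\varepsilon=CLT\sqrt{\lambda/n}$.*

*Proof.* **Restarted runs.** Fix a time $t$ and an integer $j\ge0$. Define *run $j$* of $x$ as follows. If $x$ has made at most $2^j$ steps by time $t$, it is the true run. Otherwise, in every layer $\ell$, replace $y_{(\ell,t-2^j)}$ by the deterministic vector
$$\sqrt{K_{(\ell,t-2^j),11}}\;(1,0,\dots,0),$$
and continue until time $t$ with the true weights and inputs. For $v=(\ell,t)$, denote the resulting vector at $v$ by $a_v^{(j)}$. Define the runs of $x'$ in the same way. When $2^j\ge T$, we have $a_v^{(j)}=a_v$.

For $0\le j\le\lceil\log_2T\rceil$, let $\zeta_{v,j}$ be $\zeta$ of the span of all vectors that runs $j$ and $j+1$ of both sequences feed to $G_\ell$. These are at most $6\cdot2^j$ adaptive queries, because lower layers are independent of $G_\ell$. Lemma 1 gives
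$$\|\zeta_{v,j}\|_{L^\lambda}\le C\sqrt{(2^j+\lambda)/n}.\tag{9}$$

Let $\mathcal G$ be the event that all $\zeta_{v,j}$, and $\nu$, are at most $\eta$. There are at most $e^{CS}$ pairs $(v,j)$. Lemma 1 with $\mu=\lambda+CS$, Markov's inequality and (6) give $\mathbb P(\mathcal G)\ge1-2e^{-\lambda}$.

**Consecutive runs are close.** We claim that on $\mathcal G$,
$$\|\bar a_v^{(j)}-\bar a_v^{(j+1)}\|\le C(2^{-j}+S\eta),\tag{10}$$
and likewise for $x'$.

If run $j$ is the true run, so is run $j+1$, and there is nothing to prove. Otherwise put $s=t-2^j$. By Lemma 2, all local errors $e$ for these two runs are at most $C\eta$. Lemma 3, applied to the norms in run $j+1$, shows that its states at time $s$ have their limiting norms up to relative error $CS\eta$. The states of run $j$ have exactly those norms.

In each layer, the Gram matrix of these two states is therefore $\approx_{CS\eta}$ a matrix with both diagonal entries equal to $K_{(\ell,s),11}$. Start the first recursion in (1) from these matrices, with both inputs equal to $x$. Its two diagonal entries stay equal. At each cell with nonzero variance, the cosine of its angle is a convex combination of $1$ and the cosines of the parents' output angles.

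Since $F$ is increasing and $F(\theta)\le\theta$, induction over time and layers bounds every angle at time $s+i$ by $F^{\circ(i-1)}(\pi)\le C/i$. Lemma 3 and property 4 now give (10). If the limiting variance at $v$ is zero, both vectors vanish.

**Summing over scales.** Telescope each of the three terms of $e_v$ over $j$. By Lemma 2(a) and (10), on $\mathcal G$,
$$e_v\le C\sum_j(2^{-j}+S\eta)\zeta_{v,j}.\tag{11}$$
The starting term of the telescoping sum is at most $C\zeta_{v,0}$ and is included in this bound. By (9) and (8), the right side has $L^\lambda$ norm at most
$$C\sqrt{\lambda/n}+CS\eta\sqrt{T\lambda/n}\le C\sqrt{\lambda/n}.$$
Sum over the $LT$ hidden cells and apply Markov's inequality. Lemma 3 and (6) complete the proof. ∎

### B.2 The Gradients

Put $\beta_v=\widetilde B_{v,11}^{1/2}$ and $\beta_v'=\widetilde B_{v,22}^{1/2}$.

**Proposition 2.** *For fixed $i,j$, with probability at least $1-Ce^{-\lambda}$,*
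$$\big|[\widehat\Theta_0(x,x')]_{ij}-1_{i=j}\widetilde B_{o,12}\big|\le CS\eta\,\beta_o\beta_o',\qquad\big|[\widehat\Theta_0(x,x)]_{ij}-1_{i=j}\beta_o^2\big|\le CS\eta\,\beta_o^2 .$$

*Proof.* Let $\xi=(\dot G_\ell)_\ell$ be an independent copy of $(G_\ell)_\ell$. Let $\dot a_v,\dot y_v$ be the derivatives in direction $\xi$, and put $b_v=(\dot a_v,a_v)$. Use the augmented matrix $[G_\ell\ \dot G_\ell]$, and identify $a_v$ with $(a_v,0)$. The chain rule reads
$$y_v=\psi(a_v),\qquad\dot y_v=\dot\psi(a_v;b_v),$$
and $\dot a_v$ concatenates the blocks $\kappa_{pv}\dot y_p$ and zeros. Thus
$$\mathrm{Gram}(b_v,b_v')=\widehat K_v+\sum_p\kappa_{pv}^2\,\mathrm{Gram}(\dot y_p,\dot y_p').\tag{12}$$

Each augmented matrix receives $4T$ adaptive queries. Enlarge the projection in the definition of $\nu$ to include the derivative of the other sequence's recurrent block. The bound (6) still holds. With probability at least $1-Ce^{-\lambda}$, we then have $\nu\le\eta$ and $\zeta\le\eta$ on the span of the queries in every layer. Steps 1–3 take place on this event.

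If $a_v=0$, then $a_p=0$ for every parent with $\kappa_{pv}\neq0$, because $\zeta<1$. By induction, $b_v=0$ and $\beta_v=0$. Such terms contribute nothing below.

**Step 1: norms.** We have $\|\dot y_p\|^2=(1+O(\eta))\|b_p\|^2$. Hence (12) gives $\|b_v\|^2=(1+O(S\eta))\beta_v^2$, and likewise for $b'_v$.

**Step 2: derivatives are nearly orthogonal to states.** Let $P_v$ project onto $\mathrm{span}(a_v,a_v')$. We show that
$$\|P_vb_v\|\le CS\eta\,\beta_v,\qquad\|P_vb_v'\|\le CS\eta\,\beta_v'.\tag{13}$$

Drop the cell index. Write $w\in\mathrm{span}(y,y')$ as a combination of $\psi(\bar a)+\psi(\bar a')$ and $\psi(\bar a)-\psi(\bar a')$. Their counterparts are orthogonal, with norms at least $\sqrt2$ and $\|\bar a-\bar a'\|/\sqrt2$. So $w$ has size at most $C\|w^\circ\|$, where $w^\circ$ is its counterpart. This bound is immediate if $a$ or $a'$ vanishes. By (★), $\|w^\circ\|\le(1+C\eta)\|w\|$.

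The variable $z\cdot(b-Pb)$ is centered and independent of $(z\cdot a,z\cdot a')$. Therefore $\dot\Psi(a;b-Pb)$ is orthogonal to $w^\circ$. Using (★) again,
$$|\langle\dot y,w\rangle|\le|\langle\dot\Psi(a;Pb),w^\circ\rangle|+C\eta\|b\|\|w^\circ\|\le(\|Pb\|+C\eta\beta)\|w\|.$$

The span of $a_v,a_v'$ lies in the direct sum of the spans of their blocks. Consequently,
$$\|P_vb_v\|^2\le\sum_p\kappa_{pv}^2\big(\|P_pb_p\|+C\eta\beta_p\big)^2.$$
An entering initial state increases the projection of $\dot y_p$ by at most $C\nu\|\dot y_p\|$, which this bound absorbs. Since $\sum_p\kappa_{pv}^2\beta_p^2\le\beta_v^2$, the ratio $\|P_vb_v\|/\beta_v$ grows by at most $C\eta$ per edge. The same argument applies to $b_v'$, proving (13).

**Step 3: inner products.** Let $d_v=|\langle b_v,b_v'\rangle-\widetilde B_{v,12}|/(\beta_v\beta_v')$. Combine (4), (12), (13) and $\sum_p\kappa_{pv}^2\beta_p\beta_p'\le\beta_v\beta_v'$. This gives
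$$d_v\le\max_p\Big[\Big(1-\frac{\hat\theta_p}\pi\Big)d_p+\frac{\hat\theta_p}\pi(CS\eta)^2\Big]+C\eta .$$
The bracket is a convex combination. Hence $d_o\le(CS\eta)^2+CS\eta\le C'S\eta$.

**Step 4: return to the empirical kernel.** Let $J,J'$ be the Jacobians of $a_o,a_o'$ in the hidden parameters, so that $\dot a_o=J\xi$. Condition on the hidden parameters and initial states. These determine $\widetilde B_o$.

For $\alpha,\alpha'\in\mathbb R^d$, let $A$ stack the matrices $\alpha_iJ+\alpha_i'J'$ vertically, and let $\mathrm{vec}\,V$ stack the rows of $V$. Then
$$
\Big\|\sum_i\big(\alpha_i\nabla f_i(x)+\alpha_i'\nabla f_i(x')\big)\Big\|^2=\sum_i\|\alpha_ia_o+\alpha_i'a_o'\|^2+\|A^\top\mathrm{vec}\,V\|^2 .
$$
The matrices $A$ and $A^\top$ have the same nonzero singular values. So $\|A^\top\mathrm{vec}\,V\|^2$ and $\|A\xi\|^2$ have the same conditional law. The left side thus has the conditional law of $\sum_i\|\alpha_ib_o+\alpha_i'b_o'\|^2$.

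By Steps 1 and 3, with probability at least $1-Ce^{-\lambda}$ the left side equals
$$\sum_i(\alpha_i,\alpha_i')\widetilde B_o(\alpha_i,\alpha_i')^\top+O(S\eta)\big(\|\alpha\|^2\beta_o^2+\|\alpha'\|^2\beta_o'^2\big).$$
This holds even if $\alpha,\alpha'$ depend on the conditioned variables.

Let $\mathbf e_i$ denote the coordinate vectors. For the first claim, take $\alpha=\mathbf e_i/\beta_o$ and $\alpha'=\pm\mathbf e_j/\beta_o'$, and subtract the two resulting estimates. For the second, take $\alpha=(\mathbf e_i\pm\mathbf e_j)/\beta_o$ and $\alpha'=0$. If $\beta_o=0$, then $a_o=0$ and $\nabla f(x)=0$, so both claims are trivial. The first is likewise trivial if $\beta'_o=0$. ∎

### B.3 Conclusion

Proposition 1 and Lemma 4 bound the normalized difference between $\widetilde B_o$ and $B_o$ by $CSLT\sqrt{\lambda/n}$. Proposition 2 adds $CS\eta\le CSLT\sqrt{\lambda/n}$. The case $x=x'$ follows from the diagonal estimates, with any other sequence as the partner. This proves Theorem 1. ∎

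## Appendix C Proof for Theorem 2

We may assume $T=3k$. Index cells by time, with $o=3k+1$. Omitting the zero bias, $a_t=(y_{t-1},x_t)$. Put
$$\rho=1+1/k,\qquad r=\|y_{2k}\|,\qquad r'=\|y_{2k}'\|,\qquad\Gamma=\frac r{\rho r'}.$$
At infinite width, $r=\rho$ and $r'=\Gamma=1$.

### C.1 From a Norm Error to a Kernel Error

The next lemma is deterministic. It applies to tied and untied weights, with any value of $\eta$.

**Lemma 5.** *Suppose $k\ge C$, $k\eta\log k\le c$, and $\zeta(\mathrm{span}(a_t,a_t'))\le\eta$ for all $t\le 3k$. If $u:=\Gamma-1\in[0,1/k]$, then*
$$(B_o-\widetilde B_o)_{12}\ge k^2(cu-C\eta\log k).$$

*Proof.* Lemmas 2 and 3 give $\widehat K_t\approx_{Ck\eta}K_t$, $r=\rho+O(k\eta)$ and $r'=1+O(k\eta)$. For $t>k$, whenever both inputs at time $t+1$ vanish, Lemma 2(b) gives
$$\hat\theta_{t+1}=F(\hat\theta_t)+O(\eta\hat\theta_t),\qquad\theta_{t+1}=F(\theta_t).\tag{14}$$

**Before the common input.** We have $\hat\theta_{k+1}=\theta_{k+1}=\pi/2$. By (5), $\theta_{k+i}\le C/i$ for $i\le k$, and $F$ is $1$-Lipschitz. Summing (14) yields
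$$|\hat\theta_t-\theta_t|\le C\eta\log k\qquad(k<t\le2k).\tag{15}$$
Likewise, the angle $\omega$ between $y_{2k}$ and $y_{2k}'$ is within $C\eta\log k$ of $F(\theta_{2k})\le C/k$.

**At the common input.** The vectors $(y_{2k},1)$ and $(y'_{2k},1)$ form an acute angle, and
$$
\sin^2\hat\theta_{2k+1}=\frac{r'^2(\rho\Gamma-1)^2+2rr'(1-\cos\omega)+r^2r'^2\sin^2\omega}{(1+r^2)(1+r'^2)}.
$$
The same formula with the limiting values gives $\sin^2\theta_{2k+1}$. Since $1/k+u\le\rho\Gamma-1\le3/k$, both angles lie between $c/k$ and $C/k$.

Replace $r,r',\omega$ by their limits while keeping the factor $\rho\Gamma-1$. This changes the right side by $O(\eta k^{-1}\log k)$. Hence
$$\sin^2\hat\theta_{2k+1}-\sin^2\theta_{2k+1}\ge(cu-C\eta\log k)/k.$$
The identity $\sin^2\hat\theta-\sin^2\theta=\sin(\hat\theta-\theta)\sin(\hat\theta+\theta)$ then gives $\hat\theta_{2k+1}-\theta_{2k+1}\ge cu-C\eta\log k$.

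**After the common input.** By (14), both angles remain below $C/k$. In that range $F'\in[1-C/k,1]$ by (5). A product of at most $k$ such factors lies in $[c,1]$, so
$$\hat\theta_t-\theta_t\ge cu-C\eta\log k\qquad(2k<t\le3k).\tag{16}$$

All entries of $K_t$ lie in $[0,5]$, so those of $B_t$ lie in $[0,Ck]$. For $t>2k$ we have $K_{t,12}\ge1$ and $\theta_t\le C/k$. Thus $B_{2k+i,12}\ge ci$ for $1\le i\le k$.

Put $D_t=(B_t-\widetilde B_t)_{12}$. Then $D_{k+1}=0$, and (7) reads
$$D_{t+1}=(1-\hat\theta_t/\pi)D_t+(\hat\theta_t-\theta_t)B_{t,12}/\pi+O(k\eta).$$
Products of the factors $1-\hat\theta_t/\pi$ lie in $[0,1]$, and in $[c,1]$ when all $t>2k$. Summing with (15) and (16) proves the lemma. ∎

### C.2 Weight Sharing Produces the Norm Error

Take $\eta$ as in Appendix B. The hypotheses of Theorem 2 imply (8) and $k\eta\log k\le c$.

Until time $2k$, the run of $x'$ is the run of $x$ delayed by $k$ and divided by $\rho$. On $\mathcal G$, therefore,
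$$\Gamma=\frac{\|y_{2k}\|}{\|y_k\|}=\prod_{t=k+1}^{2k}\gamma_t,\qquad\gamma_t=\|\psi(\bar a_t)\|=1+X(\bar a_t,0).$$

**The gains are nearly equal.** Let $M=2^{j_0}$ be an absolute constant to be chosen, and assume $k,\lambda\ge M$. The constants in (17) and (18) below do not depend on $M$.

For $k<t\le2k$, run $j_0$ starts from the same vector and makes $M$ steps with zero input. Thus $\bar a_t^{(j_0)}=a_*$ does not depend on $t$. Put $\gamma_*=\|\psi(a_*)\|$. Telescoping as in (11), but starting at $j_0$, gives on $\mathcal G$
$$|\gamma_t-\gamma_*|\le C\sum_{j\ge j_0}(2^{-j}+S\eta)\zeta_{t,j}.$$
By (9) and Markov's inequality, with probability at least $1-Ce^{-\lambda}$,
$$\sum_{t=k+1}^{2k}|\gamma_t-\gamma_*|\le Ck\sqrt{\lambda/n}\,\Big(\frac1M+T^2\sqrt{\lambda/n}\Big).\tag{17}$$

**Their common value can be large.** On $\mathcal G$, $a_*$ is a unit vector in the span of $M$ adaptive queries. By Lemma 1, there is a standard Gaussian $n\times M$ matrix $Z$ such that
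$$\gamma_*\ge g(Z):=\min_{\|a\|=1}\sqrt{2/n}\,\|\phi(Za)\|.$$

Let $C\sqrt{M/n}\le s\le c$. Lemma 1 gives $\mathbb P(g(Z)\ge1-s)\ge1/2$. By homogeneity, $\mathbb P\big(g((1+3s)Z)\ge1+s\big)\ge1/2$.

The density of $\mathcal N(0,\sigma^2)$ relative to $\mathcal N(0,1)$ has second moment $(1-(\sigma^2-1)^2)^{-1/2}$. For $\sigma=1+3s$, this is at most $e^{C_2s^2}$, with $C_2$ absolute. Applying Cauchy–Schwarz to the product density of the $nM$ entries gives
$$\mathbb P(g(Z)\ge1+s)\ge\tfrac14e^{-C_2nMs^2}.\tag{18}$$

**Choice of constants.** Set $s=\sqrt{\lambda/(2C_2Mn)}$, which is admissible when $\lambda\ge CM^2$. Fix $M$ large enough that the right side of (17) is at most $ks/2$ whenever $T^2\sqrt{\lambda/n}\le1/M$. From now on constants may depend on this fixed $M$.

For $\lambda\ge C$, the event $\mathcal G$, the events in (17) and (18), and the conclusions of Propositions 1 and 2 hold together with probability at least
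$$\tfrac14e^{-\lambda/2}-Ce^{-\lambda}\ge e^{-\lambda}.$$
On their intersection, $\sum_{t=k+1}^{2k}(\gamma_t-1)\ge ks/2$ and $|\gamma_t-1|\le C\eta$. By (8),
$$\log\Gamma\ge ks/2-Ck\eta^2\ge ks/4.$$
Proposition 1 also gives $\Gamma-1\le CT\sqrt{\lambda/n}\le1/k$. So Lemma 5 applies with $u\ge ck\sqrt{\lambda/n}$.

Since $\Theta(x,x),\Theta(x',x')\le Ck$, Lemma 5 and Proposition 2 yield
$$\mathrm{Err}(x,x')\ge cku-Ck\eta\log k\ge\big(ck^2-Ck^{3/2}\log k\big)\sqrt{\lambda/n}.$$
For $k\ge C$, this is at least $cT^2\sqrt{\lambda/n}$. ∎

## Appendix D Proof for Theorem 3

Each time step now has its own matrix $G_t$, and its own map $\psi_t$. Each augmented matrix receives four queries. Fix a large $\lambda$, depending only on $\delta$ in part (a) and absolute in part (b).

By Lemma 1, with probability at least $1-Ce^{-\lambda}$ all the relevant values of $\zeta$ are at most
$$\eta=C\sqrt{(\lambda+\log T)/n}.$$
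We work on this event. Lemmas 2–5 apply, and the proof of Proposition 2 holds unchanged with this $\eta$.

Put $\gamma_t=\|\psi_t(\bar a_t)\|$, using any fixed unit vector in place of $\bar a_t$ if $a_t=0$. Define $\gamma_t'$ likewise. Since $G_t$ is independent of the past, the variables $\gamma_t^2$ are i.i.d. Each is an average of $n$ independent copies of $2\phi(z)^2$, $z\sim\mathcal N(0,1)$, which has mean $1$ and variance $5$.

**Upper bound.** The products $\prod_{i\le t}\gamma_i^2$ form a martingale with variance at most $(1+5/n)^T-1\le CT/n$. Let $\Lambda_t=\mathrm{diag}(\gamma_t,\gamma_t')$ and $R_t=\Lambda_1\cdots\Lambda_t$. By Doob's inequality, with probability at least $1-\delta/2$,
$$\max_t\|R_t-I\|\le\varepsilon:=C_\delta\sqrt{T/n}.$$

Define an intermediate recursion that has the empirical norms but no angular noise:
$$K_1^\circ=K_1,\qquad K^\circ_{t+1}=N_{t+1}+\kappa_{t,t+1}^2\Lambda_t\Phi(K_t^\circ)\Lambda_t .$$
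The map $\Phi$ commutes with positive diagonal scalings. So $R_t^{-1}K_{t+1}^\circ R_t^{-1}$ satisfies the first recursion in (1) with sources $R_t^{-1}N_{t+1}R_t^{-1}\approx_{C\varepsilon}N_{t+1}$. Properties 1–3 give $K_t^\circ\approx_{C\varepsilon}K_t$.

The matrices $\widehat K_t$ and $K_t^\circ$ have the same diagonal. Let $d_t$ be the absolute difference of their angles. With all block norms fixed, the angle after appending sources is a $1$-Lipschitz function of the angle before. Indeed, rotating one block at unit angular speed turns the whole vector at speed at most one. Lemma 2(b) and (5) therefore give
$$d_{t+1}\le|F(\hat\theta_t)-F(\theta(K^\circ_t))|+C\eta\hat\theta_t\le(1-c\hat\theta_t/2)\,d_t+C\eta\hat\theta_t .$$
If $a_t$ or $a_t'$ vanishes, then $d_{t+1}=0$. Since $d_1=0$, induction gives $d_t\le C\eta\le C_\delta\sqrt{T/n}$.

Thus $\widehat K_t\approx_{C_\delta\sqrt{T/n}}K_t$ for every $t$. Lemma 4 and Proposition 2 prove (a).

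**Lower bound.** For the sequences (2),
$$\Gamma=\prod_{t\le k}\gamma_t\prod_{k<t\le2k}\frac{\gamma_t}{\gamma_t'}.$$
For $k<t\le2k$, Lemma 2(a) gives $|\gamma_t-\gamma_t'|\le C\eta\hat\theta_t$. The proof of (15) does not use the hypothesis on $u$, and it gives $\sum_{k<t\le2k}\hat\theta_t\le C\log k$. Since also $k\eta^2\le\eta$,
$$\log\Gamma=\tfrac12\sum_{t\le k}(\gamma_t^2-1)+O(\eta\log k).$$

By the central limit theorem for $nk$ i.i.d. variables, the sum lies in $[\sqrt{k/n},2\sqrt{k/n}]$ with probability at least an absolute constant $c_0$. Choose $\lambda$ so that the exceptional events have total probability at most $c_0/2$.

For $C\le k\le cn^{1/3}$, we then have $c\sqrt{k/n}\le\Gamma-1\le1/k$ with probability at least $c_0/2$. Lemma 5 and Proposition 2 give
$$\mathrm{Err}(x,x')\ge ck\sqrt{k/n}-Ck\eta\log k\ge cT^{3/2}/\sqrt n .$$
This proves (b). ∎
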